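# When Can Online Empirical Risk Minimization Converge to an Exact Global Minimizer?

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a bounded Lipschitz loss and stationary \*-mixing observations, the algorithm of Wang and Guo converges to a hypothesis with excess risk at most a prescribed ε > 0. We study when ε can be taken to be zero, for hypotheses in a convex body, without assuming a convex loss or a unique minimizer. Suppose that the \*-, β- or α-mixing rate is only known to lie in a given family. We prove that an algorithm converging to an exact global minimizer can exist only in two cases. Either one sequence tending to zero eventually dominates each rate in the family, or a random minimizer can be chosen whose law depends continuously on the marginal distribution. The first condition is always sufficient, with three loss evaluations per observation. The second is sufficient, even for all ergodic data, for losses of finite rank with unrestricted marginals and for arbitrary losses with a regular class of marginals. In these two settings the characterization is therefore complete. Under ρ-mixing or ψ-mixing, neither condition is needed. In contrast, if two minimizers of some risk have different loss functions, then every consistent algorithm diverges with probability 1 on some \*-mixing sequence.

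**Key Words:** ERM, convergent algorithm, random search, mixing, continuous selection

## 1 Introduction

Empirical risk minimization (ERM) is usually justified by a uniform law of large numbers. Vapnik [2] developed this theory for i.i.d. observations, Yu [3] obtained rates for mixing sequences, and Adams and Nobel [4] treated VC classes under ergodic sampling. These results show that the risk of the learned hypothesis converges. When there are several minimizers, the hypothesis itself may still move among them forever. This matters whenever the estimate is used online, for example to design a controller.

Several authors have studied convergence of the hypotheses. Guo [5] proved that weighted least squares converges without excitation conditions. Wang and Guo [1] combined random search and gradient descent with a fixed acceptance threshold. Their algorithm, RSAGD, converges almost surely to an ε-optimal hypothesis for non-convex losses and \*-mixing data. For exact minimization, Gelfand and Mitter [6] proved convergence in distribution of annealing algorithms. Recently, Huynh and Engquist [7] proved almost sure convergence of a randomized Newton method to a unique global minimizer, and Zhou and Spall [8] proved almost sure convergence of random search with averaged noisy measurements and a vanishing threshold.

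A related literature asks which questions about a process can be answered with finitely many errors. Cover [9] and Dembo and Peres [10] studied i.i.d. data. Nobel [11] extended sufficient conditions to countable unions of uniformly ergodic families. Ryabko [12] showed that equality of two process distributions cannot be tested consistently, even for B-processes.

These works do not determine for which losses and which kinds of dependence some algorithm converges to an exact global minimizer. We address this question for stationary data and bounded Lipschitz losses on a convex body.

- We give a necessary condition for the existence of such an algorithm under \*-, β- or α-mixing: the admissible rates have a common majorant, or the problem is *stable* in the sense of Definition 2.4. This holds even if only convergence in distribution is required (Theorem 3.3).
- We show that the condition is also sufficient, for losses of finite rank with unrestricted marginals and for arbitrary losses with a regular class of marginals (Theorem 3.4).
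- We separate the two mixing conditions defined in [1]. Under the stronger one, ε can be removed for every loss (Corollary 3.1). Under \*-mixing, no algorithm can remove it for the sigmoid regression loss used in [1] (Claim 4.1).

We borrow several ideas. The acceptance threshold comes from [1, 5], and selecting a minimizer by a vanishing perturbation is the viscosity method [13]. Misleading an algorithm on longer and longer time scales is a standard technique; see [12]. Our notion of stability is close to Hampel's qualitative robustness [14]. Its necessity has a deterministic analogue in computable analysis, where transforming convergent inputs into convergent outputs is known to force continuity [15]. Here the inputs must be generated by one stationary process with a prescribed mixing rate.

Sect. 2 gives the definitions and the algorithm. Sect. 3 contains the results and their proofs. Sect. 4 applies them to concrete losses, and Sect. 5 concludes.

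## 2 Preliminaries

Let $Z$ be a Polish space, and let $D\subset\mathbb R^d$ be compact and convex with nonempty interior. The observations $\{z_i,i\ge1\}$ form a stationary sequence in $Z$ with marginal law $P$. Write

$$L_P(w)=\int\ell(w,z)P(dz),\qquad L_t(w)=\frac1t\sum_{i=1}^t\ell(w,z_i).$$

Let $L_P^*$ be the minimum of $L_P$ on $D$, and let $S(P)$ be the set of minimizers. The following assumption, taken from [1], is in force throughout.

**Assumption 2.1:** The loss is continuous, $|\ell|\le M$, and $|\ell(w,z)-\ell(w',z)|\le K|w-w'|$ for all $w,w',z$.

**Definition 2.1** ([1, 16]): Consider the past $\sigma(z_1,\dots,z_n)$ and the future $\sigma(z_i,i\ge n+m)$. Each coefficient below includes a supremum over $n$.

- $\alpha(m)$ is the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over past events $A$ and future events $B$.
- $\psi(m)$ is the supremum of the same quantity divided by $\Pr(A)\Pr(B)$, over events of positive probability.
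- $\psi^*(m)$ is defined like $\psi(m)$, with $B$ restricted to $\sigma(z_{n+m})$.
- $\beta(m)$ is the total variation distance between the joint law of the past and future and the product of their laws.
- $\rho(m)$ is the maximal correlation between the past and the future.

A sequence is mixing in one of these senses if the corresponding coefficient tends to zero. The condition $\psi^*(m)\to0$ is \*-mixing. The condition $\psi(m)\to0$ is called strong ϕ-mixing in [1]. We use the standard inequalities $\alpha\le\beta$, $\rho\le\psi$, and

$$|\mathrm{Cov}(f(z_1),f(z_{1+m}))|\le4\|f\|_\infty^2\min\{\alpha(m),\beta(m),\psi^*(m)\}.\tag{1}$$

**Definition 2.2:** A *rate* is a positive nonincreasing sequence tending to zero. A rate $\bar\phi$ is a *majorant* of a family $\Phi$ of rates if each $\phi\in\Phi$ satisfies $\phi(m)\le\bar\phi(m)$ for all large $m$.

For example, $1/\log(m+1)$ is a majorant of the family of all polynomial rates. The family of all rates has no majorant, since $\bar\phi^{1/2}$ eventually exceeds $\bar\phi$.

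Let $\mathcal P$ be a set of laws on $Z$, and let $\kappa\in\{\psi^*,\beta,\alpha\}$. We use three classes of stationary sequences with marginal in $\mathcal P$.

- $\mathcal C_\kappa(\Phi,\mathcal P)$ consists of those with $\kappa(m)\le\phi(m)$ for some $\phi\in\Phi$ and all large $m$.
- $\mathcal C_0(\Phi,\mathcal P)$ is defined in the same way, with $\max\{\psi^*,\beta\}$ in place of $\kappa$.
- $\mathcal E(\mathcal P)$ consists of those with $t^{-1}\sum_{i\le t}f(z_i)\to\int f\,dP$ a.s. for each bounded measurable $f$.

The last class contains all ergodic sequences with marginal in $\mathcal P$. By (1) and Birkhoff's theorem,

$$\mathcal C_0(\Phi,\mathcal P)\subset\mathcal C_\kappa(\Phi,\mathcal P)\subset\mathcal E(\mathcal P).\tag{2}$$

On $\mathcal E(\mathcal P)$, a finite-net argument gives $\|L_t-L_P\|_\infty\to0$ a.s.

**Definition 2.3:** An *algorithm* produces $w_t\in D$ as a universally measurable function of $z_1,\dots,z_t$ and an independent random seed. It is *convergent* on a class if, for every sequence in the class, $w_t$ converges a.s. to a possibly random point of $S(P)$. It is *weakly convergent* if, for every such sequence, the law of $w_t$ converges weakly to a law carried by $S(P)$.

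For equivalent laws, put $\Delta(P,Q)=\|\log(dQ/dP)\|_{L^\infty(P)}$. Otherwise put $\Delta(P,Q)=\infty$. Then $\min\{\Delta,1\}$ is a metric. Let $\mathcal M(D)$ be the space of probability measures on $D$ with the weak topology.

**Definition 2.4:** The problem $(\ell,\mathcal P)$ is *stable* if there is a $\Delta$-continuous map $P\mapsto\mu_P$ from $\mathcal P$ to $\mathcal M(D)$ with $\mu_P(S(P))=1$ for every $P$.

Thus stability means that ties between minimizers can be broken at random in a continuous way. The next assumption is used only in Theorems 3.2 and 3.4.

**Assumption 2.2:** One of the following holds.

(A) $\mathcal P$ is *regular*: if $P_j,P\in\mathcal P$ and $P_j\to P$ weakly, then $\Delta(P_j,P)\to0$.

(B) $\mathcal P$ is the set of all laws on $Z$, and $\ell$ has *finite rank*: the functions $\ell(\cdot,z)$ span a finite-dimensional space.

By the Arzelà–Ascoli theorem, (A) holds if $Z$ is compact and the log-densities with respect to a fixed finite measure are uniformly bounded and equicontinuous. Case (B) covers every loss on a finite set $Z$, and every loss that is a polynomial of bounded degree in $w$.

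We now define the algorithm, which we call *tilted RSAGD*. Draw $u$ once, uniformly from the unit ball of $\mathbb R^d$, and set

$$\lambda_k=k^{-1/(8d)},\qquad\epsilon_k=\lambda_k^2.$$

Divide the observations into consecutive blocks of lengths $n_1,n_2,\dots$. Let $\hat L_k$ be the empirical risk on block $k$, and put $\hat J_k(w)=\hat L_k(w)+\lambda_ku^Tw$. Start from any $\theta_0\in D$, and output $w_t=\theta_{k-1}$ during block $k$.

At the start of block $k$, choose two candidates. The first, $\eta_k$, is an independent uniform sample from $D$. The second, $\tilde\theta_k$, is any point of $D$ computed from the past, such as a projected stochastic gradient step from $\theta_{k-1}$. At the end of the block, let $\theta_k'$ be the candidate with the smaller value of $\hat J_k$, and set

$$\theta_k=\begin{cases}\theta_k'&\text{if }\hat J_k(\theta_k')\le\hat J_k(\theta_{k-1})-\epsilon_k,\\ \theta_{k-1}&\text{otherwise.}\end{cases}\tag{3}$$

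Apart from the choice of $\tilde\theta_k$, this uses three loss evaluations per observation and stores $O(d)$ numbers.

## 3 Main results

We first prove the two sufficient conditions, and then show that one of them is necessary. Put $v(n)=\sup_w\mathrm{Var}\,L_n(w)$.

**Lemma 3.1:** The following bounds hold, with constants depending on the sequence.

(i) If $\bar\phi$ is a majorant of $\Phi$, then on $\mathcal C_\kappa(\Phi,\mathcal P)$ we have $v(n)=O(\bar v(n))$, where $\bar v(n)=n^{-1}\big(1+\sum_{m\le n}\bar\phi(m)\big)\to0$.

(ii) If $\rho(m)<1$ for some $m$, then $v(n)=O(n^{-c})$ with $c=1-\log_2(1+\rho(m))>0$.

*Proof.* Part (i) follows by summing (1).

For (ii) we use the classical doubling argument. Let $s_n$ be the standard deviation of $nL_n(w)$. In a sum of $2n$ terms, shift the second half forward by $m$ places. The centered sum changes by at most $2mM$ in $L^2$, so

$$s_{2n}\le bs_n+2mM,\qquad b=\sqrt{2+2\rho(m)}>1.$$

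Hence $s_{2^j}=O(b^j)$ uniformly in $w$. The binary expansion of $n$ then gives $s_n=O(n^{\log_2b})$, which proves (ii). □

**Theorem 3.1:** Let the observations be stationary with $\sum_kk^{3/4}v(n_k)<\infty$. Then the iterates of (3) converge a.s. to a point of $S(P)$, and $L_P(\theta_k)-L_P^*=O(\lambda_k)$ a.s.

*Proof.* We condition on $u$. Put $J_k(w)=L_P(w)+\lambda_ku^Tw$ and $R=\max_D|w|$.

**Step 1: the comparisons are eventually reliable.** Take an $\epsilon_k/(8K)$-net of $D$ with $O(\epsilon_k^{-d})=O(k^{1/4})$ points. By Chebyshev's inequality, the probability that $|\hat L_k-L_P|>\epsilon_k/4$ somewhere on the net is $O(k^{3/4}v(n_k))$. By the Borel–Cantelli lemma, a.s. $\|\hat L_k-L_P\|_\infty\le\epsilon_k/2$ for all large $k$. For such $k$, (3) gives

$$J_k(\theta_k)\le J_k(\theta_{k-1}),\qquad J_k(\theta_k)\le J_k(\eta_k)+2\epsilon_k.\tag{4}$$

**Step 2: $\theta_k$ nearly minimizes $J_k$.** Fix a minimizer of $J_k$. By convexity of $D$, a uniform sample lies within $\epsilon_k$ of it with probability at least $c_0k^{-1/4}$, where $c_0>0$ depends only on $D$. The probability that all $\eta_j$ with $k-\sqrt k<j\le k$ miss this ball is at most $\exp(-c_0k^{1/4})$, which is summable. So a.s., for all large $k$, one of these $\eta_j$ lies in the ball.

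We apply (4) along $j,\dots,k$, using $\|J_i-J_{i-1}\|_\infty\le R(\lambda_{i-1}-\lambda_i)$. This gives

$$J_k(\theta_k)\le\min J_k+(K+1)\epsilon_k+2\epsilon_j+2R(\lambda_j-\lambda_k).$$

Here $\epsilon_j=O(\epsilon_k)$ and $\lambda_j-\lambda_k=O(\lambda_kk^{-1/2})=O(\epsilon_k)$. Therefore

$$J_k(\theta_k)\le\min J_k+o(\lambda_k).\tag{5}$$

**Step 3: the tilt selects one minimizer.** The function $u\mapsto\min_{w\in S(P)}u^Tw$ is concave, so it is differentiable almost everywhere. At a point of differentiability the minimum is attained at a unique $w(u)$. By (5),

$$L_P(\theta_k)-L_P^*+\lambda_ku^T(\theta_k-w(u))\le o(\lambda_k).$$

It follows that $L_P(\theta_k)-L_P^*=O(\lambda_k)$ and $u^T\theta_k\le u^Tw(u)+o(1)$. Every cluster point of $\theta_k$ thus lies in $S(P)$ and minimizes $u^Tw$ there. Hence $\theta_k\to w(u)$. □

**Corollary 3.1:** Tilted RSAGD is convergent

(i) on $\mathcal C_\kappa(\Phi,\mathcal P)$, if $\Phi$ has a majorant and $n_k$ is chosen with $\bar v(n_k)\le k^{-2}$;

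(ii) on all stationary ρ-mixing sequences, and hence on all stationary ψ-mixing sequences, if $n_k=k^3$;

(iii) on all stationary sequences with $\rho(m)<1$ for some unknown $m$, if $n_k=2^k$.

*Proof.* Apply Lemma 3.1 and Theorem 3.1. In (ii), choose $m$ with $\rho(m)\le1/4$, so that $c>2/3$. □

**Remark 1:** The exponents in the algorithm have not been optimized. If computation is not a concern, one may minimize $L_t(w)+\lambda_tu^Tw$ directly. Step 3 then gives convergence, with excess risk $O(\lambda_t)$, for any positive $\lambda_t\to0$ such that $\|L_t-L_P\|_\infty=o(\lambda_t)$ a.s.

For stable problems no rate is available. We use the following lemma instead.

**Lemma 3.2:** There are Borel maps $W_t:\mathcal M(D)^t\to D$ such that, whenever $\mu_t\to\mu$ weakly, $W_t(\mu_1,\dots,\mu_t)$ converges to a point of $\mathrm{supp}\,\mu$.

*Proof.* For each $j$, take a continuous partition of unity $g_{j,1},\dots,g_{j,N_j}$ on $D$ such that each set $\{g_{j,i}>0\}$ has diameter at most $2^{-j}$. For a string $s=(i_1,\dots,i_j)$, put $g_s=\prod_{l\le j}g_{l,i_l}$, with $g_\emptyset=1$.

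At time $t$ we update indices $i_1,\dots,i_t$ in this order. Let $s$ be the updated prefix of length $j-1$. Keep the previous $i_j$ if it exists and

$$\mu_t(g_{s,i_j})\ge\mu_t(g_s)/(2N_j).\tag{6}$$

Otherwise replace it by the first $i$ maximizing $\mu_t(g_{s,i})$. This maximum is at least $\mu_t(g_s)/N_j$. The resulting function $g_{i_1,\dots,i_t}$ is nonzero, and we output a preassigned point where it is positive.

Suppose that the prefix of length $j-1$ is eventually a fixed $s$ with $a=\mu(g_s)>0$. For all large $t$ and all $i$,

$$|\mu_t(g_{s,i})-\mu(g_{s,i})|\le a/(8N_j),$$

and hence $|\mu_t(g_s)-a|\le a/8$. An index selected at such a time has $\mu(g_{s,i})\ge6a/(8N_j)$. At later times the left side of (6) is at least $5a/(8N_j)$, while the right side is at most $9a/(16N_j)$. So this index is never replaced. Thus $i_j$ is eventually constant, and (6) gives $\mu(g_{s,i_j})>0$.

By induction, for every $j$ the outputs eventually stay in a set of diameter at most $2^{-j}$ that meets $\mathrm{supp}\,\mu$. □

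**Theorem 3.2:** Let Assumption 2.2 hold and let $(\ell,\mathcal P)$ be stable. Then some deterministic algorithm is convergent on $\mathcal E(\mathcal P)$.

*Proof.* By Lemma 3.2, it suffices to compute measures $\mu_t$ that converge a.s. to a law carried by $S(P)$.

**Step 1: case (A).** Fix a metric for weak convergence and a countable dense subset of $\mathcal P$. Let $\hat P_t$ be the first member of this subset whose distance from the empirical law is within $1/t$ of the infimum. The empirical law converges weakly to $P$ a.s., and hence so does $\hat P_t$. Regularity and stability give $\mu_{\hat P_t}\to\mu_P$.

**Step 2: measurable rules in case (B).** Let $\Lambda_r$ be the open simplex of positive probability vectors in $\mathbb R^r$. The space $C(\Lambda_r,\mathcal M(D))$ is Polish under locally uniform convergence. Consider the pairs $(\mathbf z,\nu)\in Z^r\times C(\Lambda_r,\mathcal M(D))$ such that

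$$\int\sum_ip_i\ell(w,z_i)\,\nu(p)(dw)=\min_w\sum_ip_i\ell(w,z_i)\quad\text{for all }p\in\Lambda_r.\tag{7}$$

They form a closed set. Since $p\mapsto\sum_ip_i\delta_{z_i}$ is $\Delta$-continuous, stability shows that this set projects onto $Z^r$.

The Jankov–von Neumann theorem [17, Theorem 18.1] gives every analytic subset of a product of Polish spaces a universally measurable selector on its projection. We obtain a universally measurable map $\mathbf z\mapsto\nu_{\mathbf z}$ satisfying (7).

**Step 3: the algorithm in case (B).** Write $f_i=\ell(\cdot,z_i)$. List all pairs $(r,q)$ with $q\in\Lambda_r$ rational, each infinitely often. The algorithm holds one pair at a time, and waits while $t<r$. For $t\ge r$, let $p^t$ be the point nearest to $q$ in the affine set

$$\Big\{p\in\mathbb R^r:\sum_ip_i=1,\ \sum_ip_if_i=L_t\Big\}.$$

If this set is nonempty and $|p^t-q|\le\frac12\min_iq_i$, keep the pair and set $\mu_t=\nu_{(z_1,\dots,z_r)}(p^t)$. Otherwise move to the next pair. Whenever $\mu_t$ has not been specified, give it a fixed default value.

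For a fixed pair, $p^t$ is an affine function of $L_t$ on the affine hull of $f_1,\dots,f_r$. So if one pair is kept forever, then $p^t\to p\in\Lambda_r$ with $\sum_ip_if_i=L_P$. By (7), $\mu_t$ then converges to a law carried by $S(P)$.

**Step 4: some pair is kept forever.** Let $F$ be the support of the law of $f_1$, and let $A$ be its affine hull, which is finite-dimensional. The mean $L_P$ lies in the relative interior of $\mathrm{conv}\,F$. Otherwise a nonconstant affine function on $A$ would be nonnegative on $F$ and nonpositive at $L_P$. It would then vanish on $F$, and so on $A$.

Almost surely all $f_i$ lie in $F$ and form a dense subset of it. Hence, for some $r$, the points $f_1,\dots,f_r$ affinely span $A$ and contain $L_P$ in the relative interior of their convex hull. Thus $L_P=\sum_ip_if_i$ for some $p\in\Lambda_r$.

Since $L_t\in A$ and $L_t\to L_P$, a pair $(r,q)$ with $q$ close enough to $p$ passes the test for all large $t$. If the algorithm changed pairs infinitely often, it would reach this pair at such a time and stay there, a contradiction. □

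We turn to necessity. The hard sequences are obtained by adding rare, long-lasting perturbations to i.i.d. data.

A *scheme* $\sigma$ consists of a law $P_0$ and a finite or countable list of *components* $(a_k,\delta_k,N_k)$. Here $a_k$ is a bounded measurable function with $\int a_k\,dP_0=0$, $\delta_k\in(0,1)$, and $N_k$ is a positive integer. We require the *slack* $\frac12-\sum_k\|a_k\|_\infty$ to be positive.

Let $\zeta^k_t$, $t\in\mathbb Z$, be Bernoulli variables, independent over $k$ and $t$, and put

$$\xi_t^k=\max\{\zeta^k_{t-N_k+1},\dots,\zeta^k_t\}.$$

The Bernoulli parameter depends only on $k$ and is chosen so that $\Pr(\xi^k_t=1)=\delta_k$. Using independent uniform variables $U_t$, generate $z_t$ as a function of $((\xi_t^k)_k,U_t)$ with conditional $P_0$-density

$$1+\sum_k\xi_t^ka_k.$$

This sequence is stationary. Its marginal density $1+\sum_k\delta_ka_k$ lies between $1/2$ and $3/2$. We write $\Pr_\sigma$ for probabilities under the scheme.

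The *cost* of a component is $\|a_k\|_\infty+\delta_k$. An *$(n,c)$-extension* of $\sigma$ is a scheme obtained by adding components, possibly none, with all $N_k\ge n$ and total cost at most $c$.

**Lemma 3.3:** (i) For every scheme, $\max\{\psi^*(m),\beta(m)\}$ is at most twice the total cost of the components with $N_k>m$.

(ii) An $(n,c)$-extension changes the law of $(z_1,\dots,z_n)$ by at most $2c$ in total variation.

(iii) Let $\sigma$ be a finite scheme with marginal $P$, and let $h=\Delta(P,Q)$. If $3\sqrt h$ is less than the slack, then for every $n$ there is a finite $(n,3\sqrt h)$-extension with marginal $Q$.

*Proof.* (i) Let $\mathcal G_n$ be generated by all $\zeta_s^k$ and $U_s$ with $s\le n$. If $N_k\le m$, then $\xi^k_{n+m}$ is independent of $\mathcal G_n$. So the conditional density of $z_{n+m}$ given $\mathcal G_n$ differs from the marginal density by at most $\sum_{N_k>m}\|a_k\|_\infty$. The marginal density is at least $1/2$, which gives the bound on $\psi^*(m)$.

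Next replace all $\zeta_s^k$ with $s\le n$ by independent copies. The resulting sequence from time $n+m$ onward has the original law and is independent of $\mathcal G_n$. It agrees with the original future unless, for some $k$ with $N_k>m$, either $\xi_n^k$ or its copy equals 1. Hence $\beta(m)\le2\sum_{N_k>m}\delta_k$.

(ii) If $N_k\ge n$, then $\xi_t^k\le\max\{\xi_1^k,\xi_n^k\}$ for $1\le t\le n$. Thus all added components vanish on this interval with probability at least $1-2c$. Conditionally on that event, $(z_1,\dots,z_n)$ has its original law.

(iii) We may assume $h>0$. Let $g$ be the $P_0$-density of $P$, and take a version of $dQ/dP$ with values in $[e^{-h},e^h]$. Add the component

$$a=h^{-1/2}g\,(dQ/dP-1),\qquad\delta=\sqrt h,\qquad N=n.$$

The new marginal is $Q$. Since $h<1/36$, we have $\|a\|_\infty\le\frac32(e^h-1)h^{-1/2}\le2\sqrt h$. □

Now fix an algorithm. We call a relatively open set $B\subset D$ *avoidable at $P$* if the following holds. For every finite scheme $\sigma$ with marginal $P$, every $n$ and every $c>0$, there are a finite $(n,c)$-extension $\sigma'$ with marginal $P$ and a time $t\ge n$ such that

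$$\Pr\nolimits_{\sigma'}(w_t\in B)\le c.$$

**Lemma 3.4:** If $B$ is avoidable at each $P_j$ and $\Delta(P_j,P)\to0$, then $B$ is avoidable at $P$.

*Proof.* Let $\sigma,n,c$ be given. We may assume that $c$ is less than the slack of $\sigma$. Choose $j$ with $3\Delta(P_j,P)^{1/2}\le c/4$. We make three finite extensions.

1. By Lemma 3.3(iii), an $(n,c/4)$-extension changes the marginal to $P_j$.
2. By avoidability at $P_j$, a further $(n,c/4)$-extension keeps this marginal and gives $\Pr(w_t\in B)\le c/4$ for some $t\ge n$.
3. By Lemma 3.3(iii), a $(t,c/4)$-extension returns the marginal to $P$.

By Lemma 3.3(ii), the last extension increases $\Pr(w_t\in B)$ by at most $c/2$. Both the final probability and the total cost are at most $3c/4$. □

The next lemma combines infinitely many extensions while keeping the mixing rate in $\Phi$.

**Lemma 3.5:** Suppose that $\Phi$ has no majorant. Let $\sigma$ be a finite scheme with marginal $P$, and let $\mathcal B$ be a countable family of sets avoidable at $P$. For all $n$ and $c>0$, there is an $(n,c)$-extension $\sigma_\infty$ with marginal $P$ such that:

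(i) its sequence belongs to $\mathcal C_0(\Phi,\{P\})$;

(ii) $\liminf_t\Pr_{\sigma_\infty}(w_t\in B)=0$ for every $B\in\mathcal B$;

(iii) for all $t$ and $c'>0$, the scheme $\sigma_\infty$ is a $(t,c')$-extension of some finite $(n,c)$-extension of $\sigma$ with marginal $P$.

*Proof.* The empty set is avoidable, so we may assume $\mathcal B\ne\emptyset$. List its members as $B_1,B_2,\dots$, each infinitely often. Choose $i_0\ge4$ such that $2^{1-i_0}$ is less than both $c$ and the slack of $\sigma$.

**Step 1: a tree of extensions.** For each finite string $s=(i_1<\dots<i_j)$ with $i_1\ge i_0$, we define a finite scheme $\sigma_s$ with marginal $P$ and a time $t_s$. Put $\sigma_\emptyset=\sigma$ and $t_\emptyset=n$. Let $s^-$ be $s$ without its last entry. By avoidability, choose a $(t_{s^-}+1,2^{-i_j})$-extension $\sigma_s$ of $\sigma_{s^-}$ and a time $t_s>t_{s^-}$ with

$$\Pr\nolimits_{\sigma_s}(w_{t_s}\in B_j)\le2^{-i_j}.\tag{8}$$

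Only finitely many strings have all entries at most $i$. Choose strictly increasing integers $T(i)$, $i\ge i_0$, such that $T(i)$ bounds every $N_k$ in the schemes of these strings.

**Step 2: choice of a branch.** Some $\phi\in\Phi$ satisfies $\phi(T(i))\ge1/i$ for infinitely many $i$. Otherwise, by monotonicity, a rate equal to $1/i$ on $T(i)\le m<T(i+1)$ would be a majorant of $\Phi$.

List these indices as $i_1<i_2<\cdots$. Let $\sigma_j$ and $t_j$ correspond to the string $(i_1,\dots,i_j)$, and let $\sigma_\infty$ be the union of the $\sigma_j$. By the choice of $i_0$, it has positive slack and is an $(n,c)$-extension of $\sigma$. Its marginal is $P$, because the series defining the marginal density converges uniformly.

**Step 3: verification.** The scheme $\sigma_\infty$ is a $(t_j,2^{-i_j})$-extension of $\sigma_j$, and $t_j\to\infty$. This proves (iii). By (8) and Lemma 3.3(ii),

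$$\Pr\nolimits_{\sigma_\infty}(w_{t_j}\in B_j)\le3\cdot2^{-i_j},$$

which proves (ii).

Finally, let $j\ge2$ and $T(i_{j-1})\le m<T(i_j)$. Every component of $\sigma_{j-1}$ has $N_k\le m$. By Lemma 3.3(i),

$$\max\{\psi^*(m),\beta(m)\}\le4\cdot2^{-i_j}\le1/i_j\le\phi(T(i_j))\le\phi(m).$$

This proves (i). □

**Theorem 3.3:** Let $\mathcal P$ be any set of laws, and suppose that $\Phi$ has no majorant. If some algorithm is weakly convergent on $\mathcal C_0(\Phi,\mathcal P)$, then $(\ell,\mathcal P)$ is stable.

*Proof.* For $P\in\mathcal P$, let $O(P)$ be the union of the sets avoidable at $P$. Put

$$G(P)=S(P)\setminus O(P).$$

This set is compact. By the Lindelöf property, $O(P)$ is the union of a countable family $\mathcal B$ of avoidable sets.

**Step 1: $G(P)$ is nonempty.** Apply Lemma 3.5 to $\mathcal B$, any $n$ and $c$, and any finite scheme $\sigma$ with marginal $P$. One such scheme is the i.i.d. scheme with no components. Under $\sigma_\infty$, the law of $w_t$ converges to some $\mu$ carried by $S(P)$. By Lemma 3.5(ii) and the portmanteau theorem, $\mu(B)=0$ for all $B\in\mathcal B$. Hence $\mu(G(P))=1$.

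**Step 2: an open set $B$ with $\overline B\cap G(P)=\emptyset$ is avoidable at $P$.** Given $\sigma,n,c$, take $\sigma_\infty$ and $\mu$ as in Step 1. Since $\mu(\overline B)=0$, there is $t\ge n$ with $\Pr_{\sigma_\infty}(w_t\in B)\le c/2$. Lemma 3.5(iii) with $c'=c/4$, together with Lemma 3.3(ii), gives the required finite extension.

**Step 3: $G$ is lower semicontinuous.** Let $w\in G(P)$ and $\Delta(P_j,P)\to0$, with $P_j\in\mathcal P$. Suppose that $\mathrm{dist}(w,G(P_j))>r>0$ along a subsequence. By Step 2, the open ball of radius $r$ about $w$ in $D$ is avoidable at these $P_j$. By Lemma 3.4 it is avoidable at $P$, contradicting $w\notin O(P)$. So $\mathrm{dist}(w,G(P_j))\to0$.

**Step 4: selection.** The set of laws carried by $G(P)$ is nonempty, compact and convex. It is lower semicontinuous in $P$: approximate a law by a finitely supported one, and move its atoms using Step 3.

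Embed $\mathcal M(D)$ affinely and homeomorphically in a Hilbert space by $\mu\mapsto(2^{-j}\mu(g_j))_j$, where $\{g_j\}$ is dense in the unit ball of $C(D)$. Michael's theorem [18] states that a lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection. This selection is the map required in Definition 2.4. □

We can now state the characterization.

**Theorem 3.4:** Let Assumptions 2.1 and 2.2 hold. For any family $\Phi$ of rates and any $\kappa\in\{\psi^*,\beta,\alpha\}$, the following are equivalent.

(a) Some algorithm is convergent on $\mathcal C_\kappa(\Phi,\mathcal P)$.

(b) Some algorithm is weakly convergent on $\mathcal C_0(\Phi,\mathcal P)$.

(c) $\Phi$ has a majorant, or $(\ell,\mathcal P)$ is stable.

In particular, a convergent algorithm for all stationary \*-mixing sequences with marginal in $\mathcal P$ exists if and only if $(\ell,\mathcal P)$ is stable. In that case there is a deterministic one that also works for all ergodic sequences with marginal in $\mathcal P$.

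*Proof.* By (2), (a) implies (b). Theorem 3.3 shows that (b) implies (c). Corollary 3.1(i), Theorem 3.2 and (2) show that (c) implies (a). For the last statement, let $\Phi$ be the family of all rates and use Theorem 3.2. □

A common cause of instability is easy to check, and it leads to a stronger conclusion. We say that $P$ has a *genuine tie* if there are $w',w''\in S(P)$ with $P\{z:\ell(w',z)\ne\ell(w'',z)\}>0$. We call an algorithm *consistent* if its excess risk tends to zero in probability on every finitely dependent stationary sequence.

**Theorem 3.5:** Suppose that $P$ has a genuine tie and $\Phi$ has no majorant. For every consistent algorithm there is a sequence in $\mathcal C_0(\Phi,\{P\})$ on which, with probability 1, $w_t$ does not converge and $\ell(w_t,\cdot)$ does not converge in $L^1(P)$.

*Proof.* Put

$$h=\ell(w',\cdot)-\ell(w'',\cdot),\qquad g(w)=\int h(z)\ell(w,z)P(dz).$$

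Then $\int h\,dP=0$ and $g(w')-g(w'')=\int h^2dP=:3\gamma>0$. For small $|\tau|$, let $Q_\tau=(1+\tau h)P$. We have $L_{Q_\tau}=L_P+\tau g$, and $\Delta(Q_\tau,P)\to0$ as $\tau\to0$.

Comparison with $w''$ gives $g\le g(w'')$ on $S(Q_\tau)$ for $\tau>0$. Comparison with $w'$ gives $g\ge g(w')$ on $S(Q_\tau)$ for $\tau<0$. Define

$$B_+=\{g>g(w'')+\gamma\},\qquad B_-=\{g<g(w')-\gamma\}.$$

For $\tau>0$, the closure of $B_+$ misses $S(Q_\tau)$. Finite schemes generate finitely dependent sequences, so consistency makes $B_+$ avoidable at $Q_\tau$ with no added components. Likewise $B_-$ is avoidable at $Q_\tau$ for $\tau<0$. By Lemma 3.4, both sets are avoidable at $P$.

Apply Lemma 3.5 to $\{B_+,B_-\}$. By Fatou's lemma, a.s. $w_t$ lies outside each of these sets infinitely often. Hence

$$\liminf_tg(w_t)\le g(w'')+\gamma<g(w')-\gamma\le\limsup_tg(w_t)\quad\text{a.s.}$$

Either kind of convergence would force $g(w_t)$ to converge. □

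If only the loss functions are required to converge, Assumption 2.2 is not needed.

**Corollary 3.2:** Let $\mathcal P$ be the set of all laws on $Z$. The following are equivalent.

(a) Some algorithm makes $\ell(w_t,\cdot)$ converge a.s. in $L^1(P)$ to the loss function of a minimizer, on every sequence in $\mathcal C_\kappa(\Phi,\mathcal P)$.

(b) $\Phi$ has a majorant, or no law has a genuine tie.

*Proof.* If there is a majorant, use Corollary 3.1. If there are no genuine ties, minimize $L_t$ up to an error $1/t$. All cluster points then lie in $S(P)$ and have the same loss function in $L^1(P)$, so (a) holds.

Conversely, suppose that $\Phi$ has no majorant. Then $\Phi$ is nonempty, so the class contains all finitely dependent stationary sequences. An algorithm satisfying (a) is therefore consistent, and Theorem 3.5 excludes genuine ties. □

## 4 Examples

We begin with the two losses used in the simulations of [1]. As there, $D$ is the ball of radius 5 about the origin. Let $z=(x,y)$ with $|x|\le100$ and $y\in\{0,1\}$, and put $\mathrm{sig}(a)=1/(1+e^{-a})$.

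**Claim 4.1:** For the logistic loss, some algorithm is convergent on all stationary sequences that are ergodic or \*-mixing. For the loss $(y-\mathrm{sig}(w^Tx))^2$, every consistent algorithm diverges a.s. on some stationary sequence that is both \*-mixing and β-mixing.

*Proof.* The first statement follows from a standard argument. The span of $x_1,\dots,x_t$ is eventually the smallest subspace $E$ carrying $x$. Orthogonal projection onto $E$ maps $D$ into itself and preserves the logistic risk, which is strictly convex on $E$. So ERM over the intersection of $D$ with the observed span converges to a global minimizer.

For the second statement, let $P_p$ put mass $p$ on $(e_1,1)$ and mass $1-p$ on $(100e_1,0)$. The risk depends only on $a=w^Te_1\in[-5,5]$, and equals

$$R_p(a)=p(1-\mathrm{sig}(a))^2+(1-p)\,\mathrm{sig}(100a)^2.$$

We have $R_p(0)=1/4$. Also $R_p(-0.05)<0.22$ for $p\le0.8$, and $R_p(5)<0.21$ for $p\ge0.8$. So zero is never a minimizer.

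The set of $p$ with a positive minimizer and the set of $p$ with a negative minimizer are therefore closed, and they cover $[0,1]$. The point $p=1$ lies only in the first set, and $p=0$ only in the second. Hence the sets meet at some $p\in(0,1)$. This $P_p$ has a genuine tie, and Theorem 3.5 applies. □

Genuine ties also occur for the median loss $|w-z|$ on $[-1,1]$, with $P$ uniform on $\{\pm1\}$. They occur for the principal component loss $-(w^Tz)^2$ on the unit ball, with $P$ uniform on $\{e_1,e_2\}$.

For least squares there is a general criterion. The connection between non-convexity and multiple best approximations was used by Lee, Bartlett and Williamson [19] to study sample complexity.

**Claim 4.2:** Let $f(w,x)$ be bounded, continuous and uniformly Lipschitz in $w$. Let $\ell=(y-f(w,x))^2$ with $|y|\le Y$, and let $\mathcal F=\{f(w,\cdot):w\in D\}$. If $\mathcal F$ is convex, there are no genuine ties. If $\mathcal F$ is not convex and $Y$ is large enough, every consistent algorithm diverges a.s. on some stationary sequence that is both \*-mixing and β-mixing.

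*Proof.* The convex case follows from strict convexity of the square.

Otherwise some convex combination of two members of $\mathcal F$ lies outside $\mathcal F$. By compactness of $D$, this is already witnessed on finitely many distinct inputs $x_1,\dots,x_r$. So the compact set $\{(f(w,x_i))_{i\le r}:w\in D\}$ is not convex.

The Bunt–Motzkin theorem [20, Chapter 12] states that a closed subset of Euclidean space is convex if every point has a unique nearest point in it. Hence some $y\in\mathbb R^r$ has two distinct nearest points $a$ and $b$ in our set. Let $P$ be uniform on the $2r$ observations $(x_i,y_i\pm1)$. Both $a$ and $b$ minimize its risk. Wherever $a_i\ne b_i$, their losses differ for at least one of the two labels. Theorem 3.5 applies. □

The last claim shows that stability cannot be replaced by either of two simpler conditions.

**Claim 4.3:** Absence of genuine ties does not imply stability. Stability does not imply the existence of a continuous single-valued choice of minimizer.

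*Proof.* Let $Z=\{-1,1\}$ and $\ell(w,z)=(z-g(w))^2$, where the range of $g$ contains $[-1,1]$. This loss has finite rank. If $b$ is the mean of $P$, then $S(P)=g^{-1}(b)$, so there are no genuine ties.

First take the dead zone $g(w)=\mathrm{sign}(w)\max\{|w|-1,0\}$ on $[-2,2]$. For $b\ne0$ the minimizer is unique. It tends to $1$ as $b\downarrow0$ and to $-1$ as $b\uparrow0$. So the problem is not stable. On the class of all \*-mixing sequences, the loss functions can be made to converge to the optimal one, but the parameters cannot be made to converge to a minimizer.

Next take $g(w)=(w^3-3w)/4$ on $[-3,3]$. It has continuous inverse branches $w_+(b)\ge1$ for $b\in[-\frac12,1]$ and $w_-(b)\le-1$ for $b\in[-1,\frac12]$. Choose $w_+(b)$ with probability $\min\{1,\max\{0,b+\frac12\}\}$, and choose $w_-(b)$ otherwise. This proves stability.

A continuous single-valued inverse on $(-1,1)$ would have an interval containing $[-2,2]$ as its range, and $g$ would be injective there. This is false, so no such inverse exists. Theorem 3.2 nevertheless gives a deterministic algorithm that is convergent on all ergodic sequences. □

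## 5 Conclusion

We have studied when online ERM with a bounded Lipschitz loss can converge to an exact global minimizer. Under \*-, β- or α-mixing, this requires a majorant of the admissible rates or a continuous randomized choice of minimizer. The first condition always suffices, and the second suffices under Assumption 2.2. Under ρ-mixing, tilted RSAGD converges with no knowledge of the rate. In particular, the positive tolerance in [1] is unavoidable in general under the \*-mixing assumption made there.

Two questions remain. We have not proved that stability suffices for losses of infinite rank with unrestricted marginals. Also, Theorem 3.2 is an existence result, and it would be useful to know which stable problems admit efficient algorithms.
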